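# An Elementary Proof of the Convergence of Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Luxburg, Bousquet and Belkin showed that spectral clustering converges as the sample grows, provided that, in the unnormalized case, the relevant limit eigenvalues avoid the range of the degree function. Their proof rests on the perturbation theory of compactly convergent operators on Banach spaces. We give a short proof which needs no infinite-dimensional spectral theory. Its tools are the law of large numbers, the Arzelà–Ascoli theorem, and the diagonalization of symmetric matrices. One argument covers the normalized and the unnormalized case, simple and multiple eigenvalues, and gives almost sure uniform convergence under the original assumptions.

## 1 Introduction

Spectral clustering divides a sample into groups according to the first eigenvectors of a graph Laplacian. For these groups to say something about the underlying distribution, the eigenvectors have to settle down as more points are drawn. For a fixed continuous similarity function, this was established by von Luxburg et al. (2004). Their main theorem concerns the unnormalized Laplacian, whose limit is the difference of a multiplication operator and an integral operator.

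Their proof, and its journal version (von Luxburg et al., 2008), replaces the Laplacian matrices by operators on the space of continuous functions. The spectra of these operators are described by the stability theorem for essential spectra (Kato, 1966). A Glivenko–Cantelli theorem and collective compactness show that the operators converge compactly. The decisive step, from there to eigenvalues, multiplicities and eigenvectors, is supplied by the spectral approximation theory in Chatelin (1983).

The later approaches we know of prove different statements. Rosasco et al. (2010) obtain simplified proofs, with rates, for kernel matrices and a normalized Laplacian. They use reproducing kernel Hilbert spaces, which requires a positive definite or sufficiently smooth similarity function. The normalized case has also been treated by graph limits (Diao et al., 2016), by the Newton–Kantorovich theorem in Sobolev spaces (Zhao et al., 2023), and, for discontinuous kernels, by the perturbation theorem of Atkinson (1967) (Dias, 2026). The earlier results of Koltchinskii and Giné (2000) concern Hilbert–Schmidt operators, and the unnormalized limit is in general not of this type. To our knowledge, the original proof has remained the simplest one for the full theorem.

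In this paper we keep the matrices and exploit their symmetry. Orthonormal eigenvectors converge along subsequences to orthonormal eigenfunctions, so the matrices cannot have too many eigenvalues in a given interval. Parseval's identity in $\mathbb R^n$ shows that no further eigenfunction is orthogonal to all these limits, so they cannot have too few. Each observation takes one paragraph to prove. Together they remove the need for essential spectra, resolvents, Riesz projections, and any theory of operator convergence.

The ingredients are classical, and our contribution is to see that they suffice. We extend eigenvectors by the formula of Nyström (1930). Both this formula and the Arzelà–Ascoli theorem also appear in the original proof. Extracting eigenfunctions from equicontinuous families, and counting them by Bessel's inequality, are old devices for integral equations (Courant and Hilbert, 1953, Chapter III). The pairing of compactness with consistency underlies the theory of discrete convergence (Stummel, 1970) and the variational treatment of shrinking bandwidths by García Trillos and Slepčev (2018). Our use of Parseval's identity is the standard residual bound for symmetric matrices (cf. Davis and Kahan, 1970), which has been applied to Laplacians on manifolds by Cheng and Wu (2021), among others.

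## 2 Graph Laplacians and their limit operators

We work under the *general assumptions* of von Luxburg et al. (2004). The points $X_1,X_2,\dots$ are independent with distribution $P$ on a compact metric space $\mathcal X$. The similarity function $s:\mathcal X\times\mathcal X\to[0,\infty)$ is symmetric and continuous. In the normalized case it is also bounded away from $0$. The support of $P$ need not be all of $\mathcal X$.

Let $C(\mathcal X)$ be the space of real continuous functions with the supremum norm, and let $\mathrm{rg}(f)$ be the range of $f$. For $f,g\in C(\mathcal X)$ and $u,v\in\mathbb R^n$ put

$$\langle f,g\rangle:=\int fg\,dP,\qquad \langle u,v\rangle_n:=\frac1n\sum_{i=1}^n u_iv_i,\qquad \|u\|_n^2:=\langle u,u\rangle_n .$$

The words "unit" and "orthonormal" refer to these products. A function $f$ written in place of a vector stands for $(f(X_1),\dots,f(X_n))$. The degree functions are $d_n(x):=\langle s(x,\cdot),1\rangle_n$ and $d(x):=\langle s(x,\cdot),1\rangle$.

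With $K_n:=(s(X_i,X_j))_{i,j\le n}$ and $D_n:=\mathrm{diag}(n\,d_n(X_i))$, the graph Laplacians are

$$L_n:=D_n-K_n,\qquad L_n':=D_n^{-1/2}L_nD_n^{-1/2},\qquad L_n'':=D_n^{-1}L_n .$$

The first two are symmetric, and they are positive semi-definite because $u^\top L_nu=\frac12\sum_{i,j}s(X_i,X_j)(u_i-u_j)^2$. To treat them together, we write the matrix $A_n$ and its limit operator $A$ on $C(\mathcal X)$ as

$$(A_nu)_i=a_n(X_i)u_i-T_nu(X_i),\qquad T_nu(x):=\langle k_n(x,\cdot),u\rangle_n,$$

$$Af=af-Tf,\qquad Tf(x):=\langle k(x,\cdot),f\rangle,$$

with the following choices. Note that $T_n$ maps vectors to continuous functions.

| | $A_n$ | $A$ | $a_n$ | $a$ | $k_n(x,y)$ | $k(x,y)$ |
|---|---|---|---|---|---|---|
| unnormalized | $\frac1nL_n$ | $U$ | $d_n$ | $d$ | $s(x,y)$ | $s(x,y)$ |
| normalized | $L_n'$ | $U'$ | $1$ | $1$ | $\frac{s(x,y)}{\sqrt{d_n(x)d_n(y)}}$ | $\frac{s(x,y)}{\sqrt{d(x)d(y)}}$ |

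Eigenvalues are listed in increasing order. The multiplicity of an eigenvalue is the dimension of its eigenspace, and "simple" means multiplicity 1. If $A_nv=\mu v$ and $\mu\notin\mathrm{rg}(a_n)$, we define the continuous function

$$\hat v:=\frac{T_nv}{a_n-\mu}. \tag{1}$$

The eigenvalue equation says precisely that $\hat v(X_i)=v_i$ for all $i$.

Spectral clustering takes the first $r$ unit eigenvectors and labels a point $x$ according to the position of $F_n(x):=(\hat v_{n,1}(x),\dots,\hat v_{n,r}(x))$. As in Diao et al. (2016), we describe the rule by disjoint non-empty open sets $G_1,\dots,G_q\subset\mathbb R^r$, $q\ge2$. The label is $l$ if $F_n(x)\in G_l$. If $F_n(x)$ lies in none of these sets, then $x$ is a *tie* and is labeled arbitrarily. Thresholding the second eigenvector at $b$ corresponds to the sets $\{z_2>b\}$ and $\{z_2<b\}$.

## 3 Limit results

The limit partition is obtained by applying the same rule to $F:=(f_1,\dots,f_r)$, where the $f_j$ are the first unit eigenfunctions of $A$. Let $Z$ be its set of ties. We say that *the partitions converge* if two things hold. On each compact subset of $\mathcal X\setminus Z$, all labels equal the limit labels for large $n$. Moreover, the fraction of sample points whose label differs from the limit label has upper limit at most $P(Z)$.

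The following are Theorems 1 and 2 of von Luxburg et al. (2004), with the hypotheses and modes of convergence written out.

**Theorem 1 (Normalized case)** *Let the general assumptions hold. Suppose that the first $r$ eigenvalues $\lambda_1<\dots<\lambda_r$ of $U'$ are simple and lie below $1$. Then almost surely:*

1. *For large $n$ the first $r$ eigenvalues of $L_n'$ are simple and lie below $1$. They converge to $\lambda_1,\dots,\lambda_r$.*
2. *With suitable signs, the corresponding unit eigenvectors satisfy $\|\hat v_{n,j}-f_j\|_\infty\to0$. In particular, $\max_{i\le n}|(v_{n,j})_i-f_j(X_i)|\to0$.*
3. *The partitions converge.*

**Theorem 2 (Unnormalized case)** *Let the general assumptions hold. Suppose that the first $r$ eigenvalues $\lambda_1<\dots<\lambda_r$ of $U$ are simple and lie below $\mathrm{rg}(d)$. Then almost surely the three conclusions of Theorem 1 hold for $\frac1nL_n$, with "below $\mathrm{rg}(d)$" in place of "below $1$".*

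The original wording asks that the first $r$ eigenvalues lie *outside* $\mathrm{rg}(d)$. There $\mathrm{rg}(d)$ is regarded as part of the spectrum, so if one counts from the bottom of the spectrum, this is our condition. If one skips over $\mathrm{rg}(d)$ when counting, the statement becomes false. Likewise, the value $1$ has to be excluded in Theorem 1, as it is in the journal version. We verify both points at the end of Section 4.

Eigenvalues above $\mathrm{rg}(d)$ or in its gaps are still limits of sample eigenvalues, though not of the first ones. The next theorem covers them, as well as the extension to multiple eigenvalues mentioned in the original paper. It implies the other two.

**Theorem 3 (Convergence in an interval)** *Under the general assumptions, the eigenvalues of $A$ outside $\mathrm{rg}(a)$ have finite multiplicity and no accumulation point outside $\mathrm{rg}(a)$. Almost surely, the following holds for every compact interval $J$ which is disjoint from $\mathrm{rg}(a)$ and whose endpoints are not eigenvalues of $A$. Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $A$ in $J$, with multiplicity.*

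1. *For large $n$, the matrix $A_n$ has exactly $m$ eigenvalues $\mu_{n,1}\le\dots\le\mu_{n,m}$ in $J$, and $\mu_{n,j}\to\mu_j$.*
2. *Let $v_{n,j}$ and $f_j$ be corresponding orthonormal eigenvectors and eigenfunctions. For each eigenvalue $\lambda\in J$, the projection kernels converge uniformly on $\mathcal X\times\mathcal X$:*
$$\sum_{j:\,\mu_j=\lambda}\hat v_{n,j}(x)\hat v_{n,j}(y)\;\longrightarrow\;\sum_{j:\,\mu_j=\lambda}f_j(x)f_j(y).$$
3. *If $\mu_j$ is simple, then with suitable signs $\hat v_{n,j}\to f_j$ uniformly.*

## 4 Mathematical details

Step 1 removes the randomness. Step 2 produces eigenfunctions as limits of eigenvectors, and Step 3 shows that it produces all of them. Step 4 reads off the theorems. Convergence of functions is uniform unless stated otherwise.

**Step 1: Convergence of averages.**

Apply the strong law of large numbers to a countable dense subset of $C(\mathcal X)$. By uniform approximation, almost surely $\frac1n\sum_{i\le n}g(X_i)\to\int g\,dP$ for all $g\in C(\mathcal X)$ simultaneously. We fix a sample sequence with this property, and the rest of the proof is deterministic. Since $f_n\to f$ and $g_n\to g$ imply $f_ng_n\to fg$, we have

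$$\langle f_n,g_n\rangle_n\to\langle f,g\rangle\qquad\text{whenever } f_n\to f \text{ and } g_n\to g \text{ in } C(\mathcal X). \tag{2}$$

**Proposition 4 (Kernel averages)** *Suppose that $k_n\to k$, and let $n$ run through any infinite set of positive integers.*

1. *If $u_n\in\mathbb R^n$ and $\|u_n\|_n$ is bounded, then $T_nu_n$ has a convergent subsequence.*
2. *If $f_n\to f$ in $C(\mathcal X)$, then $T_nf_n\to Tf$.*

*Proof.* By Cauchy–Schwarz, replacing $k_n$ by $k$ changes $T_nu_n$ by at most $\|k_n-k\|_\infty\|u_n\|_n\to0$, so we may take $k_n=k$. Then

$$|T_nu_n(x)|\le\|k\|_\infty\|u_n\|_n,\qquad |T_nu_n(x)-T_nu_n(x')|\le\|k(x,\cdot)-k(x',\cdot)\|_\infty\|u_n\|_n .$$

As $k$ is uniformly continuous, the functions $T_nu_n$ are bounded and equicontinuous. The Arzelà–Ascoli theorem gives Part 1. In Part 2, take $u_n=f_n$. Pointwise convergence holds by (2), and equicontinuity makes it uniform. ∎

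Part 2 with $k_n=s$ and $f_n=1$ gives $d_n\to d$. Hence $a_n\to a$ and $k_n\to k$ in both rows of the table, where in the second row we use $d_n,d\ge\min s>0$.

**Step 2: Eigenvectors accumulate at eigenfunctions.**

Let $J$ be any compact interval disjoint from $\mathrm{rg}(a)$, with no condition on its endpoints. Let $\mu_{n,1}\le\dots\le\mu_{n,m_n}$ be all the eigenvalues of $A_n$ in $J$, with orthonormal eigenvectors $v_{n,j}$.

**Proposition 5 (Limits of eigenvectors)** *Every subsequence has a further subsequence along which $m_n$ equals a constant $m\ge0$, and $\mu_{n,j}\to\mu_j\in J$ and $\hat v_{n,j}\to f_j$ for all $j\le m$. The limits $f_j$ are orthonormal and satisfy $Af_j=\mu_jf_j$.*

*Proof.* Since $a_n\to a$, there is $\delta>0$ such that $|a_n(x)-\mu|\ge\delta$ for all $x\in\mathcal X$, all $\mu\in J$, and all large $n$. By (1), $\|T_nv_{n,j}\|_n\ge\delta$. Bessel's inequality in $\mathbb R^n$ now gives

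$$\delta^2m_n\le\sum_j\|T_nv_{n,j}\|_n^2=\frac1n\sum_{i=1}^n\sum_j\langle k_n(X_i,\cdot),v_{n,j}\rangle_n^2\le\|k_n\|_\infty^2,$$

so $m_n$ is bounded. Using Proposition 4.1, pass to a subsequence along which $m_n=m$, $\mu_{n,j}\to\mu_j$, and $T_nv_{n,j}\to g_j$ for all $j\le m$. By (1),

$$\hat v_{n,j}\to f_j:=\frac{g_j}{a-\mu_j}.$$

Proposition 4.2 shows that $g_j=Tf_j$. Thus $(a-\mu_j)f_j=Tf_j$, which is $Af_j=\mu_jf_j$. Orthonormality passes to the limit by (2). ∎

**Step 3: No eigenfunction is missed.**

**Proposition 6 (Completeness of the limits)** *Take a subsequence as in Proposition 5, and let $\lambda$ be an interior point of $J$. Then the $f_j$ with $\mu_j=\lambda$ span $\ker(A-\lambda)$.*

*Proof.* Let $Af=\lambda f$. Since $k$ is symmetric, $\langle Af,f_j\rangle=\langle f,Af_j\rangle$, so $f$ is orthogonal to the $f_j$ with $\mu_j\ne\lambda$. After subtracting its components along the other $f_j$, we may assume that $\langle f,f_j\rangle=0$ for all $j$. We have to show that $f=0$.

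Let $\eta>0$ be the distance from $\lambda$ to $\mathbb R\setminus J$. Complete $v_{n,1},\dots,v_{n,m}$ to an orthonormal eigenbasis of $A_n$. The added vectors have eigenvalues at distance at least $\eta$ from $\lambda$, so Parseval's identity yields

$$\|f\|_n^2\;\le\;\sum_{j=1}^m\langle f,v_{n,j}\rangle_n^2+\frac1{\eta^2}\,\|(A_n-\lambda)f\|_n^2 . \tag{3}$$

By (2), the sum tends to $\sum_j\langle f,f_j\rangle^2=0$. The vector $(A_n-\lambda)f$ consists of values of the function $a_nf-T_nf-\lambda f$, which tends to $Af-\lambda f=0$ by Proposition 4.2. Hence (2) and (3) give $\langle f,f\rangle=0$. It follows that $Tf=0$, and so $f=Tf/(a-\lambda)=0$ on all of $\mathcal X$. ∎

**Step 4: Convergence of spectral clustering.**

*Proof of Theorem 3.* By Proposition 6, the eigenvalues of $A$ in the interior of $J$ have finite total multiplicity. Every real number outside $\mathrm{rg}(a)$ is interior to some such $J$, which proves the first assertion.

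Now assume that the endpoints of $J$ are not eigenvalues. By Propositions 5 and 6, the limits $\mu_1\le\dots\le\mu_m$ are exactly the eigenvalues of $A$ in $J$, and the limits $f_j$ form orthonormal bases of the eigenspaces. The kernel $\sum_{\mu_j=\lambda}f_j(x)f_j(y)$ is the same for all such bases. So $m$, the $\mu_j$, and these kernels do not depend on the subsequence. As every subsequence has a further one with these limits, Parts 1 and 2 hold for the whole sequence.

If $\mu_j$ is simple with unit eigenfunction $f$, choose the signs so that $\langle v_{n,j},f\rangle_n\ge0$. The only possible subsequential limits of $\hat v_{n,j}$ are $\pm f$, and (2) excludes $-f$. This proves Part 3. ∎

*Proof of Theorems 1 and 2.* Choose $\alpha<\min(0,\lambda_1)$. By the first assertion of Theorem 3, there is $\beta\in(\lambda_r,\min a)$ such that $A$ has no eigenvalue in $(\lambda_r,\beta]$. Apply Theorem 3 to $J=[\alpha,\beta]$. For large $n$, exactly $r$ eigenvalues of $A_n$ lie in $J$. They are the first $r$ because $A_n$ is positive semi-definite, and they are eventually simple because their limits are distinct. This gives conclusions 1 and 2.

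For the partitions, consider the continuous function $h(x):=\max_l\mathrm{dist}(F(x),\mathbb R^r\setminus G_l)$, whose zero set is $Z$. A point $x$ receives its limit label as soon as $h(x)>\sup_y|F_n(y)-F(y)|$, and this supremum tends to $0$. So for each $\varepsilon>0$, all labels on $\{h\ge\varepsilon\}$ eventually equal the limit labels. Every compact subset of $\mathcal X\setminus Z$ lies in such a set. Applying Step 1 to a continuous function between the indicators of $\{h\le\varepsilon\}$ and $\{h\le2\varepsilon\}$ shows that the fraction of the remaining sample points has upper limit at most $P(h\le2\varepsilon)$. This tends to $P(Z)$ as $\varepsilon\to0$. ∎

The normalization $L_n''=D_n^{-1/2}L_n'D_n^{1/2}$ needs no separate argument. It has the same eigenvalues as $L_n'$, and its eigenvectors are the sample values of $\hat v_{n,j}/\sqrt{d_n}$. These functions converge to $f_j/\sqrt d$.

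Finally, we justify the reading of the hypotheses in Section 3. Suppose that $P$ has full support. For $\varepsilon>0$, fix $r$ indices $i$ with $a(X_i)<\min a+\varepsilon$. The corresponding $r\times r$ principal submatrix of $A_n$ converges to the diagonal matrix with entries $a(X_i)$. By Cauchy interlacing, the $r$-th eigenvalue of $A_n$ therefore has upper limit at most $\min a$. So it can never converge to an eigenvalue of $U$ above $\min d$.

Such eigenvalues do occur. For the uniform distribution on $\mathcal X=\{0,1\}$ and $s(x,y)=|x-y|$, we have $d\equiv\frac12$, and $U$ has the simple eigenvalues $0$ and $1$. On the same space with $s\equiv1$, the operator $U'$ has the simple eigenvalues $0$ and $1$, whereas $1$ has multiplicity $n-1$ for $L_n'$. Thus the value $1$ must be excluded in Theorem 1.

## 5 Conclusions

The convergence of normalized and unnormalized spectral clustering follows from the extension formula (1) and the inequality (3). The proof also shows the purpose of the condition $\lambda\notin\mathrm{rg}(d)$. It permits division by $d_n-\mu$, through which an eigenvector inherits the continuity of the similarity function. In the normalized case the divisor is $1-\mu$, and only one value has to be avoided.

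Independence was used only for the law of large numbers in Step 1. The theorems therefore hold for every sequence whose empirical distributions converge weakly to $P$, including almost every path of a stationary ergodic process with marginal $P$. The compactness argument gives no rates. For rates under additional regularity we refer to von Luxburg et al. (2008) and Rosasco et al. (2010).
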